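# Tight bounds for ordinal scheduling with two parallel solutions on four and five machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider ordinal makespan scheduling on identical machines with two parallel solutions. A deterministic algorithm fixes two schedules knowing only the order of the job sizes, and it is charged for the better one on each input. Epstein found the best competitive ratios for two and three machines, and showed that the best ratio lies in $[\frac43,1.375]$ for four machines and in $[\frac43,1.4]$ for five machines. We close both gaps: the best ratio is $\frac43$ for four machines and $\frac{15}{11}$ for five machines. In particular, five is the smallest number of machines for which two solutions cannot achieve the ratio $\frac43$.

## 1 Introduction

An input of ordinal scheduling on $m$ identical machines is a sequence of job sizes $p_1\ge p_2\ge\cdots\ge0$, of which finitely many are positive. The algorithm sees neither the sizes nor the number of jobs. A *solution* is therefore a partition of the positive integers into $m$ sets, one per machine. The load of a machine is the total size of its jobs, and the makespan is the largest load. A *two-solution algorithm* is a pair of solutions, and its cost for an input is the smaller of the two makespans. Its competitive ratio is the supremum, over all inputs, of this cost divided by the optimal offline makespan.

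Algorithms with one solution were studied by Liu, Sidney and van Vliet [7], who found tight bounds for $m=2,3$. The same problem arises in the allocation of chores by picking sequences [2, 4]. Recently, Lin, Sun and Wu [6] showed how to compute the best one-solution ratio for every $m$.

Parallel solutions for online scheduling go back to Kellerer et al. [5]; see also Albers and Hellwig [1]. Epstein [3] introduced them to ordinal scheduling. She proved tight bounds for $m=2,3$, upper bounds for $m=4,5$, and a lower bound of $\frac43$ for every $m\ge3$. To the best of our knowledge, these bounds have not been improved, and no lower bound above $\frac43$ has been published for any $m$.

In this work, we determine how far the bounds for four and five machines can be improved.

| $m$ | one solution (tight) [6, 7] | two solutions [3] | two solutions (tight), this work |
|---|---|---|---|
| 2 | $4/3$ | $5/4$ | – |
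| 3 | $7/5$ | $4/3$ | – |
| 4 | $49/34$ | $[4/3,\ 1.375]$ | $4/3$ |
| 5 | $73/50$ | $[4/3,\ 1.4]$ | $15/11\approx1.3636$ |

Our algorithms are analyzed with Epstein's method of bounding weighted sums of two loads, one from each solution.

The main result is the lower bound for five machines, which assumes nothing about the structure of the solutions. Its first part uses inputs with a few large jobs followed by many tiny ones. Such inputs, and the resulting constraints on the fraction of jobs a machine can receive, were used for one solution in [7, 3, 4, 6]. We use them to relate machines of different solutions, and we show that they nearly determine how the first ten jobs are assigned. The second part is a counting argument. One solution must place six of the first eighteen jobs on one machine, and the other solution then has no room for the first nineteen jobs.

## 2 Preliminaries

Let $[t]=\{1,\dots,t\}$. We write $W$ for the total size of the jobs and $\lambda$ for the optimal makespan. We have $W\le m\lambda$, $p_1\le\lambda$, and $p_m+p_{m+1}\le\lambda$.

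**Lemma 1.** *For $m=5$, we have $p_4+9p_7\le5\lambda$. Moreover, $p_1+p_{10}\le\lambda$ or $p_8+p_9+p_{10}\le\lambda$.*

**Proof.** Consider an optimal schedule. If a job of $[4]$ shares a machine with another job of $[7]$, then $p_4+p_7\le\lambda$ and $p_7\le\lambda/2$. Otherwise jobs $5,6,7$ share a machine, and $p_7\le\lambda/3$. The first claim follows in both cases. For the second claim, either job 1 shares a machine with another job of $[10]$, or nine jobs of $[10]$ are assigned to four machines. ∎

A solution has *period* $d$ if jobs $j$ and $j+d$ always share a machine. Let $U_t$ be the input consisting of $t$ jobs of size 1.

**Lemma 2.** *Consider two solutions of period $d$ and an inequality of the following form. Its left side is a non-negative combination of machine loads, and its right side is $cW$ plus a non-negative combination of job sizes. If it holds for $U_1,\dots,U_d$, and its left side for $U_d$ is at most $cd$, then it holds for every input.*

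**Proof.** From $U_t$ to $U_{t+d}$, the left side grows by at most $cd$ and the right side grows by at least $cd$. So the inequality holds for every $U_t$. It is linear, and every input equals $\sum_t(p_t-p_{t+1})U_t$. ∎

For $U_t$, the load of a machine is the number of its jobs in $[t]$. Only values of $t$ assigned to a machine on the left side need to be checked.

## 3 Algorithms with two solutions

As in [3], $C_i$ and $L_i$ denote the loads of machine $i$ in the first and second solutions.

### 3.1 Four machines

Both solutions have period 18.

| machine | first solution | second solution |
|---|---|---|
| 1 | 1, 10 | 1, 8, 13 |
| 2 | 2, 8, 14 | 2, 7, 11, 16, 17 |
| 3 | 3, 6, 9, 12, 15, 18 | 3, 6, 9, 12, 15, 18 |
| 4 | 4, 5, 7, 11, 13, 16, 17 | 4, 5, 10, 14 |

**Theorem 3.** *This algorithm has competitive ratio $\frac43$, which is the best possible for two solutions and $m=4$.*

**Proof.** Lemma 2 with $d=18$ gives
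$$9C_1\le W+8p_1,\quad 6C_2\le W+4p_1,\quad 3C_3=3L_3\le W,\quad 9L_4\le2W+4(p_4+p_5),$$
$$2C_4+L_1\le W,\qquad C_4+2L_2\le W.$$
By the first line, $C_1,C_2,C_3,L_3,L_4\le\frac43\lambda$. If $C_4>\frac43\lambda$, the second line gives $L_1,L_2<\frac43\lambda$. Thus one of the solutions has makespan at most $\frac43\lambda$. By [3], every two-solution algorithm for $m\ge4$ has competitive ratio at least $\frac43$. ∎

### 3.2 Five machines

| machine | first solution (period 33) | second solution (period 66) |
|---|---|---|
| 1 | 1, 12, 23 | 1, 10, 22, 36, 44 |
| 2 | 2, 11, 19, 27 | 2, 9, 14, 18, 21, 26, 30, 33, 37, 43, 48, 52, 55, 59, 63, 66 |
| 3 | 3, 9, 14, 20, 25, 31 | 3, 8, 11, 15, 19, 24, 27, 31, 35, 39, 42, 47, 51, 54, 58, 60, 64 |
| 4 | 4, 7, 10, 13, 16, 18, 22, 26, 29, 32 | 4, 7, 13, 16, 20, 25, 29, 32, 38, 41, 46, 49, 53, 57, 62, 65 |
| 5 | 5, 6, 8, 15, 17, 21, 24, 28, 30, 33 | 5, 6, 12, 17, 23, 28, 34, 40, 45, 50, 56, 61 |

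**Theorem 4.** *This algorithm for $m=5$ has competitive ratio at most $\frac{15}{11}$.*

**Proof.** We apply Lemma 2 with $d=66$. For single machines it gives
$$11C_1\le W+10p_1,\qquad 33C_2\le4W+25p_1,\qquad 11C_3\le2W+5p_1,$$
$$33L_4\le8W+p_4+9p_7,\qquad 11L_5\le2W+5(p_5+p_6).$$
Using Lemma 1, these five loads are at most $\frac{15}{11}\lambda$. For $i=4,5$, Lemma 2 also gives
$$5C_i+6L_2\le3W,\qquad 2C_i+9L_3\le3W,\qquad 8C_4+3L_1\le3W,$$
$$11L_1\le W+10(p_1+p_{10}),\qquad 5C_5+6L_1\le2W+4p_1+(p_8+p_9+p_{10}).$$

Suppose that $C_i>\frac{15}{11}\lambda$ for some $i\in\{4,5\}$. Since $3W\le15\lambda$, we get $L_2,L_3<\frac{15}{11}\lambda$, and if $i=4$, the same holds for $L_1$. If $i=5$, Lemma 1 and the last two inequalities give $11L_1\le15\lambda$ or $5C_5+6L_1\le15\lambda$. In all cases, the second solution has makespan at most $\frac{15}{11}\lambda$. ∎

## 4 A lower bound for two solutions

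**Theorem 5.** *Every two-solution algorithm for $m=5$ has competitive ratio at least $\frac{15}{11}$.*

Throughout this section, we fix two solutions with competitive ratio $R<\frac{15}{11}$ and derive a contradiction. Decimal bounds are rounded in the safe direction.

### 4.1 Weights and tests

Choose a sequence of values $n\to\infty$ along which the fraction of $[n]$ held by each of the ten machines converges. The *weight* of a machine is 33 times its limit. The weights of each solution add up to 33.

A *test* is a finite non-increasing list of sizes that fits on five machines with makespan at most 33. Its *slack* is $s=5-(\text{total size})/33$. We write it as $\langle\text{list}\mid s\rangle$, use exponents for repetitions, and sometimes omit $s$.

The *test load* of a machine of weight $x$ is the total listed size of its jobs plus $xs$. A solution *passes* a test if all its test loads are below 45, and otherwise it *fails*.

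**Lemma 6.** *Every test is passed by at least one solution.*

**Proof.** Keep the positive sizes, and extend the list to $n$ jobs using equal jobs of total size $33s$. For large $n$ this input is sorted, and adding the new jobs greedily shows that $\lambda\le33+o(1)$. One solution is the better one for infinitely many $n$ in our sequence. Its loads converge to its test loads, so these are at most $33R<45$. ∎

We use the following terms.

- A machine has *type* $(t_1,\dots,t_k)$ if it holds at least $i$ jobs of $[t_i]$ for every $i$. For example, type $(5,6)$ means at least two jobs of $[6]$, and type $(3,8)$ means a job of $[3]$ and another job of $[8]$. A machine may have many types. Every solution has a machine of type $(5,6)$.
- A machine is *top* if it holds a job of $[3]$, and *bottom* otherwise. It is *rear* if it holds neither job 1 nor job 2.
- A solution is *regular* if it has no machine of type $(3,7)$.

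Let $h=16.5$. The basic tests are as follows.

| test | properties of a solution that passes it |
|---|---|
| $Z=\langle\ \mid5\rangle$ | all weights are $<9$ |
| $O_1=\langle33\mid4\rangle$ | type $(1)$ has weight $<3$; all weights are $<11.25$ |
| $O_2=\langle33^2\mid3\rangle$ | jobs 1, 2 are separated; type $(2)$ has weight $<4$; all weights are $<15$ |
| $O_3=\langle33^3\mid2\rangle$ | jobs 1, 2, 3 are separated; type $(3)$ has weight $<6$; all weights are $<22.5$ |
| $H_6=\langle h^6\mid2\rangle$ | no machine has three jobs of $[6]$; type $(5,6)$ has weight $<6$; type $(6)$ has weight $<14.25$ |
| $H_7=\langle h^7\mid\frac32\rangle$ | no machine has three jobs of $[7]$, so at least two have type $(6,7)$; this type has weight $<8$ |
| $T_2=\langle33^2,11^7\mid\frac23\rangle$ | type $(2,9)$ has weight $<1.5$ |
| $T_3=\langle33^3,11^5\mid\frac13\rangle$ | jobs 1, 2, 3 are separated; type $(3,8)$ has weight $<3$ |
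| $E_i=\langle33^i,h^{10-2i}\mid0\rangle$, $0\le i\le3$ | within $[10-i]$, jobs $1,\dots,i$ are alone, and every other machine has exactly two jobs |

We use three consequences without further comment.

- If one solution has a machine of type $(i,10-i)$, or a machine with three jobs of $[10-i]$, then the other passes $E_i$.
- In a solution passing $E_{i-1}$, the machine of job $i$ has type $(i,11-i)$.
- If one solution is irregular, the other passes $E_3$. It is then regular, and both of its bottom machines have type $(6,7)$.

Next, let $X$ and $Y$ be machines of different solutions, with weights $x$ and $y$. The table below lists inequalities between $x$ and $y$. In each row, $q$ is the size that makes the slack equal to $s$. We choose $s$ so that the type of $Y$ guarantees a test load of 45. By Lemma 6, the test load of $X$ is then below 45, which is the stated inequality. Rows R24 and R25 are fixed tests, in which $X$ has test load at least 45.

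For example, in R15 we take $s=12/y$ and $q=11(2-s)$. The condition $33+q+xs<45$ becomes $6x+5y<66$.

| | type of $X$ | type of $Y$ | list | $s$ | range of $y$ | inequality |
|---|---|---|---|---|---|---|
| R1 | (1) | any | $q$ | $45/y$ | $[9,11.25]$ | $3x+8y<99$ |
| R2 | (2) | any | $q^2$ | $45/y$ | $[9,15]$ | $6x+5y<99$ |
| R3 | (3) or (5,6) | any | $q^3$ or $q^6$ | $45/y$ | $[9,22.5]$ | $9x+2y<99$ |
| R4 | (5,6) | (6) | $q^6$ | $35/(2y-11)$ | $[9,14.25]$ | $7x+4y<99$ |
| R5 | (7,8) | (6,7,8) | $q^8$ | $135/(99-8y)$ | $[0,9]$ | $9x+2y<99$ |
| R6 | (7,8,9) | (8,9) | $q^9$ | $25/(3y-22)$ | $[9,15]$ | $5x+6y<99$ |
| R7 | (2) | (1) | $33,q$ | $12/y$ | $[3,4]$ | $4x+29y<132$ |
| R8 | (3) | (1) | $33,q^2$ | $12/y$ | $[3,6]$ | $4x+7y<66$ |
| R9 | (3) | (2) | $33^2,q$ | $12/y$ | $[4,6]$ | $2x+9y<66$ |
| R10 | (1,10) | (1) | $33,q^9$ | $12/y$ | $[3,12]$ | $9x+2y<33$ |
| R11 | (2,9) | (2) | $33^2,q^7$ | $12/y$ | $[4,12]$ | $28x+5y<132$ |
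| R12 | (2,8) | (2) | $33^2,q^6$ | $12/y$ | $[4,12]$ | $8x+3y<44$ |
| R13 | (2,6) | (2) | $33^2,q^4$ | $12/y$ | $[4,12]$ | $16x+17y<132$ |
| R14 | (3,7) | (3) | $33^3,q^4$ | $12/y$ | $[6,12]$ | $8x+3y<66$ |
| R15 | (3,6) | (3) | $33^3,q^3$ | $12/y$ | $[6,12]$ | $6x+5y<66$ |
| R16 | (3,6) or (5,6,9) | (5,6) | $q^3,h^3$ or $h^6,q^3$ | $12/y$ | $[6,15]$ | $6x+5y<66$ |
| R17 | (2,6) | (5,6) | $q^2,h^4$ | $12/y$ | $\ge6$ | $4x+7y<66$ |
| R18 | (3,7) | (6,7) | $q^3,h^4$ | $12/y$ | $[8,15]$ | $8x+3y<88$ |
| R19 | (2,7) or (6,7,9) | (6,7) | $q^2,h^5$ or $h^7,q^2$ | $12/y$ | $[8,15]$ | $16x+17y<264$ |
| R20 | (1,7) | (6,7) | $q,h^6$ | $12/y$ | $\ge8$ | $8x+25y<264$ |
| R21 | (6,7) | (5,6) | $h^6,q$ | $12/y$ | $[6,8]$ | $8x+25y<264$ |
| R22 | (3,6) | (3,8) | $33^3,(h-hs)^3,q^2$ | $15/(33+4y)$ | $\ge3$ | $5x+6y<33$ |
| R23 | (3,7) | (3,8) | $33^3,(h-hs)^4,q$ | $12/(33+y)$ | $\ge3$ | $8x+3y<33$ |
| R24 | (2,8) | (2,9) | $33^2,12^6,9$ | $6/11$ | any | $y<5.5$ |
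| R25 | (2,7) | (2,9) | $33^2,12^5,10.5^2$ | $6/11$ | any | $y<2.75$ |
| R26 | (1,10) | (6,7,8) | $33,(h-5.5s)^7,q^2$ | $9/(33-2y)$ | $[0,12]$ | $6x+5y<66$ |
| R27 | (3,7) | (6,7,8) | $q^3,h^4,hs$ | $24/(33+2y)$ | any | $16x+6y<165$ |

In R17 and R20, the case $y>12$ cannot occur, since both solutions would fail the test with $s=1$.

All these lists are tests:

- In R1–R21, give a separate machine to each job of size 33 and to each job preceding the jobs of size $h$. Pair the jobs of size $h$, and spread the other jobs evenly over the unused machines.
- In R22–R26, put the last three jobs together, and pair the other jobs of size below 33.
- In R27, put the last job with the first one, and pair the jobs of size $h$.

If the range of a row starts at $y_0$, let $x_0$ be the value of $x$ giving equality for $y=y_0$. The inequality holds trivially when $y<y_0$ and $x\le x_0$, and we also cite the row in this situation.

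### 4.2 The roles of the two solutions

Let $B$ be a solution that passes $Z$, so all its weights are below 9. Let $A$ be the other solution. For $i=1,2,3$, let $A_i$ and $B_i$ be the machines holding job $i$, with weights $\alpha_i$ and $\beta_i$. When $B$ is regular, $B_5$ denotes its bottom machine of type $(5,6)$ and $B_4$ its other bottom machine, with weights $\beta_5$ and $\beta_4$.

**Lemma 7.** *$B$ fails $O_3$.*

**Proof.** Suppose that it passes. Its top weights lie between 3 and 6, its bottom weights lie between 6 and 9, and $\beta_1+\beta_2>9$. So $A$ passes $O_1$ and $O_2$. The three rear weights of $A$ add up to more than 26, and each lies between $3.5$ and $11.25$.

Suppose that $B$ passes $T_3$. Then jobs $4,\dots,8$ are on its bottom machines, so it has bottom machines of types $(5,6)$ and $(6,7,8)$. Thus $A$ passes $E_2$. By R5 its rear weights are below $29/3$, and hence above 6. Both solutions fail $H_6$, a contradiction.

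So $A$ passes $T_3$, and $A_3$ is a rear machine with no other job of $[8]$. Therefore $B$ passes $E_2$. By R8 and R9,
$$63(\beta_1+\beta_2)+50\alpha_3<1056.\tag{1}$$

*Case 1: $B_3$ has type $(3,6)$.* Then $A$ passes $E_3$. By (1), $\alpha_3<9.78$, so the bottom weights of $A$ add up to more than 16, and $B$ passes $H_7$. A bottom weight of $B$ is thus below 8, and $\beta_1+\beta_2+\beta_3>16$.

With (1) and R15 this gives $\alpha_3<7.23$, so the bottom weights of $A$ add up to more than $18.77$. By R16 and R1, their sum is below $(13.2-1.2\beta_3)+(12.375-0.375\beta_1)$. This is below $18.53$, since $\beta_3>4$ and $\beta_1+\beta_3>10$.

In the remaining cases, $B$ has a bottom machine of type $(5,6)$, with weight $b>6$. So $A$ passes $H_6$.

*Case 2: $A$ has no machine of type $(2,6)$.* One bottom machine of $A$ has weight below 6. The other has type $(6)$ and weight $y$, where $\alpha_3>20-y$. By (1) and R4, the weights of $B$ add up to less than
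$$\frac{56+50y}{63}+6+9+\frac{99-4y}{7}<30.04+\frac{2y}9<33.$$

*Case 3: $A$ has a machine of type $(2,6)$.* It cannot be $A_1$, since $B$ would pass $E_1$ and R25 would give $\beta_2<2.75$. So it is $A_2$, and $5\alpha_2+6\beta_3<33$ by R22. Hence $\beta_3<5.5$, and the rear weights of $A$ add up to more than $23.4+1.2\beta_3>27$.

Since $\beta_1+\beta_2>9.5$, (1) gives $\alpha_3<9.15$. Both bottom weights of $A$ therefore exceed 6, so each bottom machine holds exactly one of the jobs $4,5,6$. Let $y$ be the larger bottom weight. By R4, $b<(99-4y)/7$.

If $y\ge11$, then by R1 the weights of $B$ add up to less than $3.67+6+5.5+9+7.86<33$. If $y<11$, we substitute $\alpha_3>23.4+1.2\beta_3-2y$ into (1), and they add up to less than $21.6+1.02y<33$. ∎

**Lemma 8.** *$B$ fails $O_2$.*

**Proof.** Suppose that it passes. Its rear weights add up to more than 25, and each exceeds 7. If $\beta_1<3$, then each exceeds 8, and $\beta_2>3$. By Lemma 7, $A$ passes $O_3$.

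*Case 1: $B$ has a machine of type $(2,7)$.* Then $A$ passes $E_2$ and $E_3$. If $A$ passes $H_7$, then $\alpha_1>5$, so $\beta_1<3$ by $O_1$, and both solutions fail $\langle33,26.4^2\mid2.4\rangle$. Hence $B$ passes $H_7$.

Suppose that $B_1$ has type $(1,7)$. Then $A$ passes $E_1$, and $\alpha_2<2.75$ by R25. The bottom weights of $A$ are below $10.56$ by R20, so $\alpha_3>3$. Thus $B$ passes $T_3$, and $\beta_1<3$. By $T_3$ and $H_7$, neither $B_2$ nor a rear machine of $B$ can have type $(6,7)$. But $B$ needs two machines of this type.

So $B_2$ has type $(2,7)$, and a rear machine of $B$ has type $(6,7)$ and weight below 8. Then $\beta_1,\beta_2>3$, so $A$ passes $O_1$ and $T_3$. We get $\alpha_1,\alpha_3<3$, and both bottom weights of $A$ exceed $9.75$. Thus $B$ passes $H_6$, and its machine of type $(5,6)$ must be $B_2$. This contradicts R17.

*Case 2: $B$ has no machine of type $(2,7)$.* Its rear machines hold jobs $3,\dots,7$, so it fails $H_6$ and $H_7$. If $A$ were regular, its weights would add up to less than $18+6+8$. So $A$ is irregular, $B$ is regular, and $\beta_3+\beta_5>16$. If $A$ fails $O_1$, then $\beta_3+\beta_5>17$.

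Suppose that $8\in B_3$. Then $A$ passes $T_3$, and by R22 it has no machine of type $(3,6)$. One top weight of $A$ is below 3 and one bottom weight is below 6, so the other bottom weight exceeds 12. Thus $A$ fails $O_1$, while R3 gives $\beta_3+\beta_5<50/3$.

So $8\notin B_3$, and $A$ passes $E_2$. Job 8 is on a bottom machine $Y$ of $A$, with weight $y$. The other bottom machine has weight $a<8$. If $A_3$ does not have type $(3,6)$, then $a<6$. If it does, then $\alpha_3<11-\frac56\max\{\beta_3,\beta_5\}$ by R15 and R16.

In both cases $\alpha_3+a<12.34$. Since $12.34+3+6+11.25<33$, solution $A$ fails $O_1$. Now $\beta_3+\beta_5>17$, and the same argument gives $\alpha_3+a<12$. As $\beta_3>8$, R8 and R9 give $\alpha_1+\alpha_2<10.42$, so $y>10.58$.

If $Y$ has type $(6)$, R3 and R4 give $\beta_3+\beta_5<16.75$. Otherwise the other two rear machines both have type $(5,6)$. Then $\alpha_3+a<9.92$ and $y>12.6$, and R3 gives $\beta_3+\beta_5<16.4$. Both are contradictions. ∎

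### 4.3 The first ten jobs

We now know that $A$ passes $O_2$ and $O_3$, so $\alpha_1,\alpha_2<4$ and $\alpha_3<6$. Let $\sigma$ be the average and $\eta$ the maximum of its two bottom weights. Then
$$\alpha_1+\alpha_2+\alpha_3+2\sigma=33,\qquad 9.5<\sigma\le\eta<15.$$
By R2 and R3,
$$\beta_2<16.5-\tfrac56\eta,\qquad \beta_3<11-\tfrac29\eta.\tag{2}$$
We distinguish two cases throughout.

- In the *light case*, $\beta_1<3$. Each of the other four machines of $B$ then has weight above 3.
- In the *heavy case*, $\beta_1\ge3$, and $A$ passes $O_1$. So $\alpha_1<3$, $\sigma>10$ and $\eta<11.25$. Consequently $\alpha_2>1.5$, $\alpha_3>3.5$, and both bottom weights of $A$ exceed $8.75$. By R1, $\beta_1<33-\frac83\eta<\frac{19}3$.

These bounds on the $\beta_i$ remain true with $\sigma$ in place of $\eta$.

**Lemma 9.** *$B$ has a machine of type $(3,8)$.*

**Proof.** Otherwise a bottom machine of $B$ has type $(6,7,8)$, and $A$ passes $E_1$ and $E_2$. By R5, this machine has weight below $49.5-4.5\eta$. So $\eta<11$, both bottom weights of $A$ exceed 8, and $A$ fails $H_7$. The other bottom weight of $B$ is thus below 8. By (2),
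$$\beta_1+\beta_2>\tfrac{85}{18}\sigma-35.5.$$

In the light case, $\beta_2>\frac{85}{18}\sigma-38.5>6.36$, and (2) gives $\sigma<9.9$. By R7 and R11, $2\sigma>17.73+0.316\beta_2$. We obtain in turn $\sigma>9.86$, $\beta_2>8$ and $\sigma>10$, a contradiction.

In the heavy case, $\beta_2>\frac{133}{18}\sigma-68.5>5$, and (2) gives $\sigma<10.34$. By $2\sigma>24-\alpha_2$ and R11, we have $56\sigma>540+5\beta_2$. This gives $\sigma>10.36$. ∎

**Lemma 10.** *$A$ has no machine of type $(3,6)$.*

**Proof.** Suppose that $A_j$ has this type. Then $B$ passes $E_3$, and by Lemma 9, job 8 is on a top machine $B_i$. By R22, $\beta_i<5.5$, and $5\alpha_j+6\beta_i<33$ if $\beta_i\ge3$. By $E_2$, at least one of $i,j$ equals 3.

*The heavy case.* We bound the total weight of $B$ for each $j$.

- If $j=1$, then $B$ passes $E_1$, and $\beta_2<2.75$ by R25. The total is below $6.34+2.75+5.5+18<33$.
- If $j=2$, then $\sigma>12-\alpha_2/2$, so $\beta_1<1+\frac43\alpha_2$. By R13 and R17, the total is below
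$$1+\tfrac43\alpha_2+\frac{132-16\alpha_2}{17}+5.5+9+\frac{66-4\alpha_2}{7}<32.7.$$
- If $j=3$, then $B$ passes $T_3$, so $\beta_i<3$ and $i\neq1$. By R15 and R16, $\beta_2,\beta_3,\beta_5<13.2-1.2\alpha_3$. Also $\sigma>13-\alpha_3/2$, so $\beta_1<(4\alpha_3-5)/3$. The total is below $(4\alpha_3-5)/3+3+2(13.2-1.2\alpha_3)+9$, which is below 33 since $\alpha_3>3.5$.

*The light case.* Here $\beta_2+\beta_3+\beta_5>21$. By (2) and R3, this sum is below $38.5-\frac{23}{18}\eta$, so $\eta<13.7$. If $i=3$, then $\sigma>11.5-\alpha_j/2>8.2+0.6\beta_3$, and the sum is below
$$\beta_3+27.5-\tfrac{19}{18}\sigma<18.85+0.37\beta_3<21.$$

So $i\le2$, $j=3$, and $A$ passes $E_2$. By R15 and R16,
$$\alpha_3<11-\tfrac56\max\{\beta_2,\beta_3,\beta_5\}<5.17.$$
If $i=2$, then $\alpha_3<3$ by R22. If $i=1$, then $A$ passes $E_1$, and $T_2$ gives $\alpha_2<1.5$ or $\beta_1<1.5$.

Let $a$ be the weight of a bottom machine of $A$ of type $(6,7)$. Suppose that $a<8$. Then $\eta>11$, and $\alpha_1+\alpha_2+\alpha_3>25-\eta>11.3$. This excludes both $\alpha_3<3$ and $\alpha_2<1.5$, so $i=1$ and $\beta_1<1.5$. Now $\beta_2+\beta_3+\beta_5>22.5$, which gives $\eta<12.53$, $\beta_2>5.38$ and $\alpha_3<4.75$. By R7 and R11, $\alpha_1+\alpha_2+\alpha_3<3.81+3.76+4.75<25-\eta$, a contradiction.

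Thus $a\ge8$, and $B$ passes $H_7$. So $\beta_4<8$, and $\beta_5<10.56-0.32a$ by R21. If $i=2$, then $\sigma>11$ and $a>8.3$, and the weights of $B$ add up to less than $3+5.5+8.56+8+7.91<33$.

If $i=1$, then (2) and $a\ge2\sigma-\eta$ give $\beta_2+\beta_5<27.06-1.153\sigma$. Hence
$$1.153\sigma-2.06-\beta_1<\beta_3<11-\tfrac29\sigma.$$

- If $\beta_1<1.5$, then $\sigma<10.59$ and $\alpha_3>25-2\sigma$. So $6\alpha_3+5\beta_3>132.2-6.235\sigma>66$.
- If $\alpha_2<1.5$, then $\sigma<11.68$ and $\alpha_3>27.5-2\sigma$. So $6\alpha_3+5\beta_3>139.7-6.235\sigma>66$.

Both contradict R15. ∎

Jobs $4,5,6$ are therefore on the bottom machines of $A$. From now on, $a$ denotes the weight of its machine of type $(5,6)$.

**Lemma 11.** *$B$ passes $H_6$ and $H_7$.*

**Proof.** If $A$ passes either test, then $a<8$, so we are in the light case. The other bottom machine of $A$ then has type $(6)$ and weight $\eta>11$.

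Suppose that $A$ passes $H_6$. Then $13<\eta<14.25$ and $\beta_2<5.67$. If $B$ is regular, R3 and R4 bound its total weight by $3+5.67+8.12+9+6.72<33$. Otherwise $A$ passes $E_3$, and R20 shows that $B_1$ does not have type $(1,7)$. If $B_2$ has type $(2,7)$, R19 bounds the total by $3+2.69+27<33$. If it does not, then $B_3$ has type $(3,7)$, and R18 bounds the total by $3+5.67+6.13+18<33$. So $B$ passes $H_6$.

Suppose that $A$ passes $H_7$. Then job 7 is on a top machine of $A$, so $B$ is regular and $\beta_2+\beta_3>15$. By (2), $\eta<11.85$ and $\beta_2>6.44$. Thus $\alpha_1+\alpha_2+\alpha_3>13.15$, while $\alpha_1<3.67$ by R7. It follows that $\alpha_1,\alpha_2>3.15$ and $\alpha_3>5.48$.

However, a machine of $A$ of type $(2,7)$ has weight below $3.09$ by R12. One of type $(3,7)$ has weight below $5.44$ by R14, since $\max\{\beta_2,\beta_3\}>7.5$. ∎

**Lemma 12.** *If $B$ has no machine of type $(2,7)$, then*
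$$\beta_1+\beta_2>10,\quad \beta_1>\tfrac{19}{18}\sigma-8.5>1.5,\quad \eta<11.4,\quad\alpha_1<3.59,\quad\alpha_2>1.5.$$

**Proof.** By Lemma 11, the rear weights of $B$ add up to less than $6+8+9$. This gives the first claim. For the second, we show that the weights of $B$ other than $\beta_1$ add up to less than $41.5-\frac{19}{18}\sigma$.

- If $B$ is regular, this follows from (2) and $\beta_4+\beta_5<14$.
- If $B_3$ has type $(3,6)$, the bottom weights add up to less than 17. By (2) and R16,
$$\beta_2+\beta_3<27.5-\tfrac56(\eta+a)\le27.5-\tfrac53\sigma,\tag{3}$$
which suffices.
- Otherwise $7\in B_3$, and the bottom weights add up to less than 15. By R18, $\beta_3<11-\frac38\eta<10-\frac29\eta$, which suffices.

The last three claims are already known in the heavy case. In the light case, $\beta_2>7$ gives $\eta<11.4$ by (2) and $\alpha_1<3.59$ by R7. The second claim gives $\sigma<10.9$, and hence $\alpha_2>1.6$. ∎

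**Lemma 13.** *$A_3$ does not have type $(3,8)$.*

**Proof.** Suppose that it does. First assume $\alpha_3<3$, so that $\sigma>11$ and we are in the light case. By Lemma 12, $B$ has a machine of type $(2,7)$, and so $A$ passes $E_3$. By R20, this machine is $B_2$ and not $B_1$.

Since $\beta_2>3$ and $\eta>11$, R19 gives $\eta<12.71$ and $\beta_2<4.82$. So $a>9.29$, and all rear weights of $B$ exceed 7. By $H_6$, the machine of type $(5,6)$ in $B$ is $B_2$, contradicting R17.

Hence $\alpha_3\ge3$, and $B$ passes $T_3$. By Lemma 9 it has machines of type $(3,8)$, and they have weight below 3. Let $X$ be the one whose second job is earliest.

*The heavy case.* Here $X$ is $B_2$ or $B_3$. Since $\sigma>13-\alpha_3/2$, the other two top weights add up to less than $44-\frac{26}9\sigma<(58+13\alpha_3)/9$. The total weight of $X$ and the two bottom machines is below

- $24.6-1.2\alpha_3$ if $X$ has type $(3,6)$, by R22;
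- $19.125-0.375\alpha_3$ if its second job is 7, by R23 and $H_6$;
- $17$ if its second job is 8, by $H_6$ and $H_7$.

As $\alpha_3<6$, the weights of $B$ add up to less than $32.6$ in each case.

*The light case.* Here $B_1$ is the only machine of type $(3,8)$ in $B$, and $A$ passes $E_1$. If $B_1$ does not have type $(1,7)$, Lemma 12 shows that both solutions fail $T_2$.

So $B_1$ has type $(1,7)$, and $A$ passes $E_3$. By R25, $\alpha_2<2.75$ and $\sigma>10.125$. By R20, $\beta_1<33-\frac{25}8\eta$. In particular $\eta<10.56$ and $a>9.69$, so by R17, $B_1$ does not have type $(5,6)$. The bottom weights of $B$ therefore add up to less than 15. With (2) we get $\eta<10.17$ and $\beta_2>7.8$. But then R7 gives $\alpha_1<3.5$, and $\sigma>10.3$. ∎

**Lemma 14.** *$A$ has no machine of type $(2,8)$.*

**Proof.** By Lemma 13, $A$ fails $E_2$. So $B$ passes it, and Lemma 12 applies. In particular, $\beta_2>3.6$.

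Suppose that $A_1$ has type $(1,8)$. Then $B$ passes $E_1$, so $\beta_2<5.5$ by R24 and $\alpha_1<1.5$ by $T_2$. Thus $\sigma>10.75$ and $\beta_1<4.34$, contradicting $\beta_1+\beta_2>10$.

Suppose that $A_2$ has type $(2,7)$. Then $B$ is regular, and $\beta_4+\beta_5<14$. By R23 and $\alpha_2>1.5$, we have $\beta_3<7$, so $\beta_1+\beta_2>12$. This forces the heavy case, where $\beta_1+\beta_2<49.5-3.5\sigma<14.5$. We obtain in turn $\sigma<10.72$, $\alpha_2>2.56$, $\beta_3<4.2$ and $\beta_1+\beta_2>14.8$, a contradiction.

It remains to consider $A_2\cap[8]=\{2,8\}$. Here $B$ passes $T_2$, so job 9 is on a rear machine $X$ of $B$, which holds three jobs of $[9]$. Thus $A$ passes $E_0$, and both of its bottom machines have type $(6,7)$. The rear weights of $B$ add up to less than

- $14+19.8-1.2\eta$ if $8\in X$, by R6;
- $17+11-\frac56a$ if $X$ has type $(5,6)$, by R16;
- $15+16.5-\frac{17}{16}\eta$ otherwise, by R19.

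Since $a>2\sigma-11.4$, each bound is at most $33.8-1.2\sigma$. Hence $\beta_1+\beta_2>1.2\sigma-0.8$.

In the light case, (2) gives $\sigma<10$. But $\beta_2>7$ and R12 give $\alpha_2<2.9$, and so $\sigma>10$.

In the heavy case, $\beta_2>\frac{58}{15}\sigma-33.8>4$, and (2) gives $\sigma<10.71$. By R10 and R12,
$$2\sigma>27-\alpha_1-\alpha_2>\tfrac{107}6+\tfrac29(\beta_1+\beta_2)+\tfrac{11}{72}\beta_2>12.49+0.857\sigma.$$
This gives $\sigma>10.9$. ∎

Jobs $4,\dots,8$ are therefore on the bottom machines of $A$. Let $A_5$ be the one of type $(6,7,8)$ and $A_4$ the other, with weights $\alpha_5$ and $\alpha_4$. Solution $B$ passes $E_0$, $E_1$ and $E_2$.

**Lemma 15.** *$B$ is regular, and its top machines intersect $[10]$ in $\{1,10\}$, $\{2,9\}$ and $\{3,8\}$. Moreover,*
$$\alpha_1+\alpha_2>6.35,\qquad\alpha_3>4.7,\qquad\alpha_4,\alpha_5>8.5,$$
$$\beta_1>1.8,\qquad\beta_2>5.6,\qquad\beta_3>7.6,\qquad\beta_4>6.8,\qquad\beta_5>4.8.$$

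**Proof.** By Lemma 12, $\sigma>9.7$ and $\alpha_5>8$. By R26, $\beta_1<11-\frac56\alpha_5<4.34$. So $\beta_2>5.6$, and with (2),
$$\beta_1+\beta_2<27.5-\tfrac53\sigma<11.34.\tag{4}$$

If $B_3$ has type $(3,6)$, then by (3) the weights of $B$ add up to less than $4.34+11.34+17<33$.

Suppose that $7\in B_3$, so the bottom weights of $B$ add up to less than 15. Averaging R18 and R27 gives $\beta_3<10.66-\frac38\sigma$. With (4) we get $\sigma<9.9$. So we are in the light case, and $\beta_2+\beta_3>15$. By R7, (2) and R27,
$$\alpha_1<\frac{132-4\beta_2}{29},\qquad \alpha_4,\alpha_5<19.8-1.2\beta_2,\qquad\alpha_5<\tfrac83\beta_2-12.5.$$
If $\beta_2\ge8.35$, then $\alpha_1+\alpha_4+\alpha_5<3.4+2\cdot9.78<23$. Otherwise this sum is below $11.86+1.33\beta_2<23$. Both contradict $\alpha_2+\alpha_3<10$.

Hence $B$ is regular, and its top machines are as claimed. As $\beta_4<8$ and $\beta_5<6$, inequalities (2) and (4) give $\sigma<10.324$, $\beta_3>7.6$ and $\beta_4+\beta_5>12.8$. The bounds on $\alpha_1+\alpha_2$, $\alpha_3$, $\beta_4$ and $\beta_5$ follow.

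By (2), we also have $\beta_1>\frac{19}{18}\eta-8.5$. In the light case this gives $\eta<10.9$, so $\alpha_4,\alpha_5>8.5$ in both cases. Finally, $\beta_1\le1.8$ would give $\beta_2>8.2$, then $\alpha_1<3.43$ by R7, then $\sigma>9.78$, and thus $\beta_1>1.82$. ∎

### 4.4 The first nineteen jobs

Let $n_i(t)=|A_i\cap[t]|$ and $k_i(t)=|B_i\cap[t]|$. We use the bounds of Lemma 15 freely; note that they imply $\alpha_1>2.35$. Seven of the remaining tests are listed here with their schedules. All the others can be packed by First Fit.

| test | schedule of makespan 33 |
|---|---|
| $F_1=\langle33,9^7,6^{11}\rangle$ | $(33),\ (9^3,6),\ (9^2,6^2),\ 2\times(9,6^4)$ |
| $F_2=\langle18^2,9^8,6^9\rangle$ | $2\times(18,9,6),\ 2\times(9^3,6),\ (6^5)$ |
| $F_3=\langle18^3,9^5,6^{11}\rangle$ | $3\times(18,9,6),\ 2\times(9,6^4)$ |
| $F_4=\langle33,9^9,6^8,3\rangle$ | $(33),\ 2\times(9^3,6),\ (9^2,6^2,3),\ (9,6^4)$ |
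| $F_5=\langle15^3,9^8,6^8\rangle$ | $3\times(15,9^2),\ 2\times(9,6^4)$ |
| $F_6=\langle21^2,9^9,6^7\rangle$ | $2\times(21,6^2),\ 3\times(9^3,6)$ |
| $F_7=\langle18^3,9^7,6^8\rangle$ | $3\times(18,9,6),\ (9^3,6),\ (9,6^4)$ |

**Lemma 16.** *The top machines of $B$ hold at least 11 jobs of $[19]$, and $k_1(19)+k_2(19)\ge6$. Every top machine of $A$ holds at most three jobs of $[19]$, and $A$ has no machine of type $(2,12,18)$.*

**Proof.** Solution $A$ fails $\langle h^8,3^{11}\rangle$, so $k_3(19),k_4(19),k_5(19)\le5$.

Let $G=\langle h^7,4^{12}\rangle$ and $G'=\langle33^3,4^{16}\rangle$. Suppose that $A$ passes $G$. Then each of its bottom machines holds at most four jobs of $[19]$. Its top machines hold at least 11, so it fails $G'$. Thus every top machine of $B$ holds at most three jobs of $[19]$, and by the first paragraph, exactly three.

If $n_1(19)\ge4$ or $n_2(19)\ge4$, both solutions fail $\langle33^2,4^{17}\mid\frac{31}{33}\rangle$. Otherwise $n_3(19)\ge5$, and both fail $\langle33^3,1.65^{16}\mid1.2\rangle$ because of $A_3$ and $B_3$.

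So $B$ passes $G$, and $k_4(19),k_5(19)\le4$. This proves the claims about $B$. It follows that $B$ fails $G'$, and so $n_i(19)\le3$ for $i\le3$. Since $k_1(18)+k_2(18)\ge5$, solution $B$ has a machine of type $(2,10,18)$. It therefore fails $\langle33^2,6.6^{10},5.5^6\rangle$, which gives the last claim. ∎

**Lemma 17.** *We have $n_1(11)=n_2(10)=1$.*

**Proof.** Because of $B_1$, solution $B$ fails $\langle33,11^{10}\mid\frac23\rangle$. This gives $n_1(11)=1$.

Suppose that $A_2$ has type $(2,10)$. Solution $B$ fails $\langle33^2,11^8\mid\frac13\rangle$, so $\alpha_2<3$ and $\alpha_1>3$. Having a machine of type $(2,10,18)$, it also fails $\langle33^2,11^8,1^{11}\rangle$, so $n_2(19)=2$.

If $k_1(19)\ge3$, then $B$ fails $\langle33,6^{20}\rangle$. Otherwise $k_2(19)\ge4$, and $B$ fails $\langle33,27.5,5.5^{17}\mid\frac13\rangle$. In both cases, $n_1(19)\le2$.

The bottom machines of $A$ thus hold at least 12 jobs of $[19]$, five of them in $[8]$. Count 9 for a job of $[8]$ and 6 for any other job of $[19]$. The two bottom totals are multiples of 3 with sum at least 87, so one of them is at least 45. Hence $A$ fails $F_1$, $F_2$ and $F_3$. These tests give $k_1(19)\le2$, $k_2(19)\le4$ and $k_3(19)\le4$, respectively, contradicting Lemma 16. ∎

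**Lemma 18.** *Job 11 is on a top machine of $B$. Some machine of $A$ holds three jobs of $[10]$ and at least six jobs of $[18]$.*

**Proof.** Solution $B$ fails $\langle33^3,3.3^8\mid1.2\rangle$, so $n_3(11)\le2$. By Lemmas 16 and 17, the bottom machines of $A$ then hold at least six jobs of $[11]$.

In $\langle h^7,11^4\mid\frac16\rangle$, their test loads add up to more than $88+\frac{19}6>90$. So $B$ passes this test, and $11\notin B_4$.

Either the machine of $A$ of type $(5,6)$ holds at least three jobs of $[11]$, or the other bottom machine holds at least four. In both cases $A$ fails $\langle h^6,11^5\mid\frac13\rangle$, and so $11\notin B_5$. This proves the first claim. Consequently $B$ fails $\langle33^3,6^{10}\rangle$, and every top machine of $A$ holds at most two jobs of $[13]$.

Since $\beta_1>1.8$, solution $B$ fails $\langle33,11^9,(22/3)^2\mid\frac59\rangle$. So no bottom machine of $A$ has type $(8,9,10,12)$. By Lemma 17, the bottom machines hold at least six jobs of $[10]$. Each therefore holds exactly three jobs of $[10]$, and neither holds job 11 or job 12.

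It follows that every top machine of $A$ holds exactly two jobs of $[12]$. By Lemma 16, $n_1(18)=n_2(18)=2$ and $n_3(18)\le3$. The bottom machines hold at least 11 jobs of $[18]$, so one of them holds at least six. ∎

**Proof of Theorem 5.** By Lemma 18, $A$ fails every test with $p_{10}\ge9$ and $p_{18}\ge6$. Hence $B$ passes $F_2$ and $F_4,\dots,F_7$. By $F_4$ we have $k_1(19)=2$, so job 11 is on $B_2$ or $B_3$.

- If $11\in B_3$, then $F_2$ gives $k_2(19)\le4$ and $F_5$ gives $k_3(19)\le4$.
- If $11\in B_2$, then $F_6$ gives $k_2(18)\le3$ and $F_7$ gives $k_3(18)\le4$.

In both cases, the top machines of $B$ hold at most 10 jobs of $[19]$. This contradicts Lemma 16. ∎

Theorems 4 and 5 show that the best competitive ratio for two solutions on five machines is exactly $\frac{15}{11}$.
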